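# A Sharp Count of Logit Fixed Points in Three-Strategy Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under logit learning, a two-strategy population game has at most three fixed points, and these can be written with the $r$-Lambert function. In this paper, we determine the maximum number of fixed points for single-population games with three strategies and linear payoffs. For every real $3\times3$ payoff matrix and every rationality level, the logit dynamics have at most seven fixed points, and at most four of them are asymptotically stable. Both bounds are attained, and neither requires symmetry or genericity. For the games that correspond to mixtures of three Gaussians with a common covariance, this lowers the known bound on the number of critical points from fifteen to seven. The proof counts complex solutions of the fixed point equation in a slit domain.

## I. Introduction

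Logit learning models agents who compare all of their strategies and favor the better ones, with a sharpness set by a rationality level $\beta\ge0$ [2]. The fixed points of its mean dynamics are the behaviors that a population can sustain. They solve transcendental equations, so even counting them is difficult.

Gavin, Cao, and Paarporn [1] carried out the count for two strategies by means of the $r$-Lambert function [14]. Coordination games pass from one fixed point to three as $\beta$ grows, and all other games have exactly one. Less is known for three strategies. Hommes and Ochea [3] exhibit fold bifurcations and limit cycles in particular games, while [4] and [5] give conditions for stability and uniqueness.

The closest results concern special payoff matrices. The identity matrix with external fields is the Curie–Weiss–Potts model, whose phases are described by Külske and Meißner [6]. Symmetric positive semidefinite interactions correspond to mixtures of three Gaussians with a common covariance. For these mixtures, Okuno and Kabata [7] bound the number of critical points by fifteen, and Okahara and Kobayashi [8] prove that there are at most four modes. The argument of [8] rests on a separable potential, which a general game lacks. The sharp fewnomial bound for five monomials in two variables [9] does not cover the problem either. The logit equations are a limit of systems with six monomials in three variables, a class in which ten positive solutions occur [10].

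Our main contribution is the sharp bound of seven fixed points for the entire class of three-strategy games, including indefinite and cyclic ones. We also obtain the sharp bound of four stable fixed points, which extends the four-mode bound of [8] to games without a potential. Bounding real zeros by complex zeros in a slit domain is an idea familiar from Petrov's work on elliptic integrals [11]. Here it works because the solutions on the boundary of the domain can be parametrized explicitly.

Section II fixes the notation, and Section III states the problem. Section IV presents the results, Section V gives the examples that attain the bounds, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

We consider a unit mass of agents with strategies $\{1,2,3\}$. The population state $x$ lies in the simplex, and the payoff vector is $Ax$ for a matrix $A\in\mathbb R^{3\times3}$. Payoffs of the form $Ax+d$ are included by passing to $A+d\mathbf 1^\top$. Throughout, $\{i,j,k\}=\{1,2,3\}$, and $\mathrm i$ is the imaginary unit. Define

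$$\delta_{ij}=A_{ii}-A_{ij}-A_{ki}+A_{kj},\qquad c_{ij}=\delta_{ij}+\delta_{ji}=\delta_{ik}+\delta_{jk},\qquad D=c_{ij}c_{ik}-\delta_{ij}\delta_{ik}.$$

The number $D$ is the determinant of the map from $\mathcal V=\{v:\mathbf 1^\top v=0\}$ to $\mathbb R^3/\mathbb R\mathbf 1$ induced by $A$, so it does not depend on the labeling. Positivity of all six $\delta_{ij}$ is the marginal bandwagon property of [12].

**Definition 1.** An edge $\{i,j\}$ is *skew* if $c_{ij}>0$ and one of $\delta_{ij},\delta_{ji}$ is negative.

We always label a skew edge so that $\delta_{ij}<0$, and we write

$$a=-\delta_{ij},\quad b=\delta_{ji},\quad c=c_{ij},\quad g=\delta_{ik},\quad h=\delta_{jk}.$$

Then $0<a<b$ and

$$c=b-a=g+h,\qquad D=c\,c_{ik}+ag=c\,c_{jk}-bh,\qquad \delta_{kj}=c_{ik}+a.\tag{1}$$

We call $A$ *generic* if $D$, all $c_{ij}$, and all $\delta_{ij}$ are nonzero, and if $g\ne h$ and $b\neq2a$ on every skew edge.

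## III. Problem Description

The logit dynamics are

$$\dot x_l=\frac{\exp(\beta(Ax)_l)}{\sum_{l'}\exp(\beta(Ax)_{l'})}-x_l,\qquad l=1,2,3.\tag{2}$$

Their set of fixed points, $\mathcal S^*$, consists of the positive states with $\log x-\beta Ax\in\mathbb R\mathbf 1$. We seek the largest possible value of $|\mathcal S^*|$ over all $A$ and $\beta$. In the proofs we replace $A$ by $\beta A$ and take $\beta=1$.

## IV. Analysis

### A. Fixed Point Location in a Complex Domain

Let $A$ be generic. Let $B$ be the matrix with $B\mathbf 1=0$, range $\mathcal V$, and $BAv=v$ for $v\in\mathcal V$. Then

$$(B_{ki},B_{kj},B_{kk})=(-\delta_{ji},-\delta_{ij},c_{ij})/D,$$

and every principal $2\times2$ minor of $B$ equals $1/D$. Using principal logarithms on $\Omega=(\mathbb C\setminus(-\infty,0])^3$, consider

$$x-B\log x=z,\qquad z\in\mathbb R^3,\quad m:=\mathbf 1^\top z>0.\tag{3}$$

This says that $\mathbf 1^\top x=m$ and $\log x-A(x-z)\in\mathbb C\mathbf 1$. The fixed points are therefore the positive solutions for the $z$ with $m=1$ and $Az\in\mathbb R\mathbf 1$. Let $n(z)$ be the number of solutions in $\Omega$, counted with multiplicity.

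Given a skew edge, put $s=x_i+x_j$. Then (3) is equivalent to $x_k=m-s$ together with

$$\begin{aligned}T&:=\log x_i-\log x_j-gx_i+hx_j=t, & t&:=hz_j-gz_i,\\ U&:=c\log x_k-b\log x_i+a\log x_j-Dx_k=w, & w&:=-Dz_k.\end{aligned}\tag{4}$$

The numbers $(m,t,w)$ are linear coordinates for $z$.

A *boundary solution* is a solution of (3) with all arguments in $[-\pi,\pi]$ and at least one equal to $\pm\pi$. After conjugating and relabeling, $\arg x_k=\pi$ and $\operatorname{Im}x_i=-\operatorname{Im}x_j=y\ge0$. The imaginary part of (3) gives

$$\arg x_i=\pi+y\delta_{ij},\qquad \arg x_j=\pi-y\delta_{ji}.$$

Since $m>0$, we have $y>0$. Hence $\{i,j\}$ is skew, and

$$x_i=y(-\cot ay+\mathrm i),\qquad x_j=y(\cot by-\mathrm i),\qquad \frac\pi b<y<\min\Big\{\frac\pi a,\frac\pi c\Big\}.\tag{5}$$

Here $y<\pi/c$ expresses $s>0$.

Along the curve (5), both $s(y)$ and $T(y)$ are real. The boundary solutions are exactly its points with $s(y)>m$, $T(y)=t$, and $U(y)=w$, where

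$$U(y)=D(s-m)+c\log(s-m)-L(y),\qquad L=b\log|x_i|-a\log|x_j|.\tag{6}$$

Put $\psi=\frac12(h-g)s-T$. Primes denote derivatives in $y$.

**Lemma 4.1 (Shape of the Boundary Curve).** *On every skew edge of a generic game:*

1. *$L'>0$ and $\psi'>0$.*
2. *$T'$ has at most two zeros, and the sets $\{hT'>0\}$ and $\{s'>0\}$ are intervals, possibly empty.*
3. *If $h>g$ and $T'(y_1)>0>T'(y_2)$ for some $y_1<y_2$, then either $g<-a$, or $g>0$ and $T(y_1)<\log(h/g)$.*

*Proof.* See Appendix D.

The ends of the curve can be read from (5).

- At the left end, $s\to\infty$ and $T=hs+O(\log s)$.
- At the right end, if $b<2a$, then $s\to\infty$ and $T=-gs+O(\log s)$.
- At the right end, if $b>2a$, then $s\to0$ and $T$ has a finite limit.

By part 1, the curve $(s(y),T(y))$ is a graph of $s$ over $\psi$. For $s>0$, put $\chi(s,t)=0$ if $s\le s(y)$ for the $y$ with $\psi(y)=\frac12(h-g)s-t$. Otherwise, including when no such $y$ exists, put $\chi(s,t)=1$.

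We call the solutions of $T(y)=t$ *crossings*. As $s$ increases with $t$ fixed, $\chi$ jumps by $-\operatorname{sign}T'(y)$ at each crossing. For large $s$ it takes a value $\chi^\infty$ independent of $t$, and

$$\chi^\infty=1\iff h>0\ \text{ and }\ (g>0\text{ or }b>2a).$$

For a skew edge, define

$$\nu(z)=\chi(m,t)-\sum_{y:\ T(y)=t,\ s(y)>m,\ U(y)<w}\operatorname{sign}T'(y).\tag{7}$$

For any other edge, put $\nu=1$ if $c_{ij}>0$ and $\nu=0$ if $c_{ij}<0$.

We call $z$ *regular* if it has no boundary solution and, on each skew edge, every crossing has $T'\ne0$ and $s(y)\neq m$. Almost every $z$ is regular.

**Lemma 4.2 (The Number of Complex Solutions).** *For generic $A$ and regular $z$,*

$$n(z)\le1+2\sum_{\text{edges}}\nu(z)\quad\text{if }D>0,\qquad\quad n(z)\le3+2\sum_{\text{skew edges}}\big(\nu(z)-\chi^\infty\big)\quad\text{if }D<0.$$

*Proof.* See Appendix C.

These bounds exceed seven in only one configuration, and there some of the solutions are not real.

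**Lemma 4.3 (Existence of Non-Real Solutions).** *Let $A$ be generic with $D>0$. For almost every $z$ at which the three values of $\nu$ are $2,1,1$, equation (3) has a non-real solution in $\Omega$.*

*Proof.* See Appendix E.

### B. Quantity of Fixed Points

A perturbation argument removes genericity and yields the main result.

**Theorem 4.1 (The Number of Fixed Points).** *For every $A\in\mathbb R^{3\times3}$ and every $\beta\ge0$,*

$$|\mathcal S^*|\le7.$$

*Equality holds for $A=I$ and all $\beta>3$.*

*Proof.* See Appendix A and Section V.

Without skew edges, the signs of the payoff parameters give a finer bound.

**Theorem 4.2 (Games Without Skew Edges).** *Suppose that $D$, all $c_{ij}$, and all $\delta_{ij}$ are nonzero, and that no edge is skew. Let $e$ be the number of edges with $c_{ij}>0$. Then, for every $\beta\geq0$,*

- *$|\mathcal S^*|\le1+2e$ if $D>0$; and*
- *$|\mathcal S^*|\le3$ if $D<0$.*

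*Proof.* See Appendix A.

Theorem 4.1 also improves the bound of fifteen in [7].

**Corollary 4.1.** *In any dimension, a mixture of three Gaussian densities with positive weights and a common positive definite covariance has at most seven critical points.*

*Proof.* We use the standard mean-shift relation, as in [7], [8]. Take the covariance to be the identity, with means $\mu_l$ and weights $\pi_l$. A critical point equals $\sum_lx_l\mu_l$, where $x$ is its vector of posterior weights. This vector is a fixed point of (2) for $\beta=1$ and $A_{ll'}=\mu_l^\top\mu_{l'}+\log\pi_l-\|\mu_l\|^2/2$. ∎

### C. Stability of Fixed Points

The count also limits how many stationary behaviors can attract the population.

**Theorem 4.3 (The Number of Stable Fixed Points).** *For every $A\in\mathbb R^{3\times3}$ and every $\beta\ge0$, at most four fixed points of (2) are locally asymptotically stable. There are four for $A=I$ and $\beta=4\log2$.*

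*Proof.* See Appendix B and Section V.

## V. Examples

The classical Potts example [13] attains both bounds. Let $A=I$. The state $(\xi,\frac{1-\xi}2,\frac{1-\xi}2)$ is fixed exactly when

$$\log\frac{2\xi}{1-\xi}-\frac\beta2(3\xi-1)=0.$$

The left side runs from $-\infty$ to $+\infty$ on $(0,1)$, and it vanishes at $\xi=1/3$ with slope $\frac32(3-\beta)$. For $\beta>3$ it therefore has two further zeros. Permuting the strategies gives seven fixed points.

At such a fixed point, the linearization of (2) on $\mathcal V$ has eigenvalues $\frac12\beta(1-\xi)-1$ and $\frac32\beta\xi(1-\xi)-1$. For $\beta=4\log2$, both $\xi=1/3$ and $\xi=2/3$ are zeros, and all these eigenvalues are negative. This gives four stable fixed points.

## VI. Conclusions

We showed that logit learning in a three-strategy game with linear payoffs has at most seven fixed points and at most four stable ones, and that both bounds are sharp.

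Two questions remain open here. We have not located the rationality levels at which the count changes, as [1] does for two strategies. The method also gives no bound for four or more strategies, where the boundary solutions are no longer described by explicit curves such as (5).

## References

[1] R. Gavin, M. Cao, and K. Paarporn, "An analysis of logit learning with the r-Lambert function," arXiv:2409.05044, 2024.

[2] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

[3] C. H. Hommes and M. I. Ochea, "Multiple equilibria and limit cycles in evolutionary games with logit dynamics," *Games Econ. Behav.*, vol. 74, pp. 434–441, 2012.

[4] L. Cianfanelli and G. Como, "On the stability of the logit dynamics in population games," arXiv:2307.03507, 2023.

[5] T. Wang, "Sharp spectral thresholds for logit fixed points," arXiv:2605.15651, 2026.

[6] C. Külske and D. Meißner, "Stable and metastable phases for the Curie–Weiss–Potts model in vector-valued fields via singularity theory," *J. Stat. Phys.*, vol. 181, pp. 968–989, 2020.

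[7] A. Okuno and Y. Kabata, "On mixtures of three homoscedastic Gaussian densities: An unconditional sharper bound on the number of modes," arXiv:2607.17506, 2026.

[8] R. Okahara and K. Kobayashi, "Three homoscedastic Gaussian components have at most four modes," arXiv:2610.15369, 2026.

[9] "Positive roots of fewnomial systems: unified lower and upper bounds, and a sharp bivariate five-monomial bound," arXiv:2612.11382, 2026.

[10] F. Bihan, "Polynomial systems with $\binom{n+k}{n}$ positive solutions," arXiv:2612.02674, 2026.

[11] G. S. Petrov, "Elliptic integrals and their nonoscillation," *Funct. Anal. Appl.*, vol. 20, 1986.

[12] M. Kandori and R. Rob, "Bandwagon effects and long run technology choice," *Games Econ. Behav.*, vol. 22, 1998.

[13] R. S. Ellis and K. Wang, "Limit theorems for the empirical vector of the Curie–Weiss–Potts model," *Stoch. Process. Appl.*, vol. 35, pp. 59–79, 1990.

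[14] I. Mező and Á. Baricz, "On the generalization of the Lambert W function," *Trans. Amer. Math. Soc.*, vol. 369, 2017.

## Appendix

### A. Proof of Theorems 4.1 and 4.2

We first show that, for generic $A$ and almost every $z$, equation (3) has at most seven positive solutions.

*The case $D<0$.* By (7), $\nu-\chi^\infty$ is the sum of $\operatorname{sign}T'$ over the crossings with $s(y)>m$ and $U(y)>w$. By Lemma 4.1(2), this is at most $1$ if $h>0$ and at most $2$ if $h<0$.

If some skew edge has $h<0$, then $g>0$, and (1) gives $c_{ik},c_{jk}<0$. That edge is then the only skew one.

In any case, there cannot be three skew edges. Otherwise $c_{ik}>0$, so (1) gives $g<0$, $\delta_{jk}=h>0$, and $\delta_{kj}>0$, and $\{j,k\}$ is not skew.

Lemma 4.2 now gives $n(z)\le7$.

*The case $D>0$.* Any two crossings satisfy

$$(h-g)\big(s(y_2)-s(y_1)\big)=2\big(\psi(y_2)-\psi(y_1)\big).\tag{8}$$

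Suppose $h<g$. Among the crossings, larger $s$ means smaller $y$, and hence larger $U$ by (6). The sum in (7) then runs over an initial sequence of the jumps of $\chi$ after $s=m$, so $\nu\in\{0,1\}$.

Suppose $h>g$. Then $h>0$, so $\chi$ has at most one downward jump. The value $\chi(m,t)$ plus the number of later upward jumps equals $\chi^\infty$ plus the number of later downward jumps. Hence $\nu\le2$. Equality forces $\chi^\infty=1$, a downward jump omitted from (7), and a later upward jump included in it. By (8), these are crossings $y_1<y_2$ with

$$T'(y_1)>0>T'(y_2),\qquad m<s(y_1)<s(y_2),\qquad U(y_2)<w<U(y_1).\tag{9}$$

By Lemma 4.1(3), an edge with $\nu=2$ has $g<-a$ or $h>g>0$. At most one skew edge can have either property, for the following reasons.

- If a skew edge has $g<0$, then (1) gives $c_{ik},\delta_{jk},\delta_{kj}>0$. The only other skew edge is $\{i,k\}$, whose pair $(a,g)$ is $(-g,-a)$. At most one of the two edges has $g<-a$.
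- If a skew edge has $h>g>0$, the negative entry of any other skew edge is $\delta_{ki}$ or $\delta_{kj}$. In the first case, the $h$ of that edge is $\delta_{ij}<0$. In the second, $c_{ik}<0$ by (1), and the $g$ of that edge is $\delta_{ki}=c_{ik}-g<0$.

Thus $n(z)\le7$ unless the values of $\nu$ are $2,1,1$. In that case $n(z)\le9$, and Lemma 4.3 supplies a conjugate pair of non-real solutions. This proves the claim.

Nondegenerate solutions persist under small changes of $A$ and $z$. Hence every game has at most seven nondegenerate fixed points. It remains to treat degenerate ones.

*Finiteness.* The set $\mathcal S^*$ is a compact subset of the open simplex. If it were infinite, some $u=\log(x_i/x_j)$ would take infinitely many values on it. Fixed points satisfy

$$u-u_0=\delta_{ik}x_i-\delta_{jk}x_j,\qquad u_0=A_{ik}-A_{jk},$$

so $(\delta_{ik},\delta_{jk})\neq(0,0)$. As in [7], we solve this equation in terms of $u$. Except at one value of $u$ at most, $x_i+x_j$ equals the meromorphic function

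$$s(u)=\frac{(u-u_0)(e^u+1)}{\delta_{ik}e^u-\delta_{jk}}.$$

The remaining fixed point equation is analytic in $u$ on $\{0<s(u)<1\}$, and its zeros accumulate there. It therefore vanishes on a whole component of that set. The resulting arc of fixed points approaches the boundary of the simplex, a contradiction.

*Perturbation.* Write the fixed point equations as $\Phi_1=\Phi_2=0$, where $\Phi_l=\log(x_l/x_3)-(Ax)_l+(Ax)_3$. Adding affine functions to $\Phi$ amounts to changing $A$.

The equation $d\Phi(x)=0$ determines all the sums $1/x_i+1/x_j$, so it holds at one point at most. After a linear change of $(\Phi_1,\Phi_2)$, we may assume that $d\Phi_1\ne0$ at every other fixed point.

Choose an affine function $\ell$ that vanishes at the exceptional fixed point, if there is one, and at no other fixed point. Near each of the others, $\Phi_2/\ell$ has a zero of finite order on the smooth curve $\Phi_1=0$. Replace $\Phi_2$ by $\Phi_2+\varepsilon\ell$ with $\varepsilon\neq0$ small. A zero of odd order yields one simple zero, and a zero of even order yields two for one sign of $\varepsilon$. For a suitable sign, these fixed points yield at least as many nondegenerate ones.

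Finally, add a small invertible affine map vanishing at the exceptional point, which makes that point nondegenerate too. An arbitrarily close game thus has at least $|\mathcal S^*|$ nondegenerate fixed points, and so $|\mathcal S^*|\le7$.

The hypotheses of Theorem 4.2 are open, and under them Lemma 4.2 gives the stated bounds directly. The same perturbation completes its proof. ∎

### B. Proof of Theorem 4.3

An asymptotically stable equilibrium of a planar vector field has Poincaré index $+1$. By Sard's theorem applied to $\Phi$, there is an arbitrarily close game whose fixed points are all nondegenerate. That game has a fixed point of index $+1$ near each stable fixed point of the original game.

The field (2) points into the simplex, so the indices sum to $1$. There are at most seven fixed points, so at most four have index $+1$. ∎

### C. Proof of Lemma 4.2

*Step 1: Compactness.* Consider solutions with arguments in $[-\pi,\pi]$, with $m$ bounded away from zero. The vector $\operatorname{Im}x=B\arg x$ is bounded. We claim that

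$$\tau:=\|x\|+\|\log|x|\,\|=O(1+\|z\|).$$

Otherwise, along a subsequence, $x/\tau\to\xi\in\mathbb R^3$ and $-\log|x|/\tau\to\eta\ge0$, where

$$(\xi,\eta)\ne0,\qquad \xi_l\eta_l=0,\qquad \xi+B\eta=0.$$

Since $\max_l|x_l|\ge m/3$, the support of $\eta$ is a proper subset of $\{1,2,3\}$. On this support $B\eta$ vanishes, and the corresponding principal minor of $B$ is nonzero. Hence $\eta=0$ and $\xi=0$, a contradiction.

*Step 2: Passing a boundary solution.* Work in the coordinates $\log x$, in which (3) is entire. Consider a boundary solution with $T'(y)\neq0$, and put

$$\xi=a+1/x_i,\qquad \eta=1/x_j-b,\qquad \Lambda=\xi+\eta.$$

Along (5), the functions $N_1=\log x_i+ax_i$ and $N_2=\log x_j-bx_j$ have constant imaginary parts. Hence $N_1'=\xi x_i'$ and $N_2'=\eta x_j'$ are real. From $\operatorname{Im}x_i'=1$ and $\operatorname{Im}x_j'=-1$ we obtain

$$\operatorname{Im}\xi=-\frac{|\xi|^2}{N_1'},\qquad\operatorname{Im}\eta=\frac{|\eta|^2}{N_2'},\qquad\operatorname{Im}(\xi\bar\eta)=-\frac{|\xi\eta|^2s'}{N_1'N_2'}.$$

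In particular, $N_1',N_2'>0$. Since $T=N_1-N_2-(b-h)s$,

$$\operatorname{Im}\big[\xi\,(\eta+b-h)\,\bar\Lambda\big]=\frac{|\xi\eta|^2}{N_1'N_2'}\,T'.\tag{10}$$

Thus $\Lambda\ne0$. It follows that $s$ is a local coordinate on the complex curve $\{\mathbf 1^\top x=m,\ T=t\}$, with $dx_i/ds=(\eta+b-h)/\Lambda$.

We also have the identity

$$U+aT=c\log x_k-Dx_k+ahs-cN_1.\tag{11}$$

By (10) and (11), $\operatorname{Im}(dU/ds)$ has the sign of $-T'$. The boundary solution is therefore simple. As $w$ increases through $U(y)$, the solution acquires $\operatorname{Im}x_k>0$ and enters $\Omega$ if $T'<0$, and it leaves $\Omega$ if $T'>0$. Its conjugate does the same. The resulting jump of $n$ is $-2\operatorname{sign}T'$, which equals the jump of $2\nu$.

*Step 3: An invariant.* Let $\mathcal N$ be the set of $z$ that have a boundary solution with $T'(y)=0$. It is a finite union of curves and is closed in the half-space $m>0$, so its complement is connected.

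Fix a point outside $\mathcal N$. Its boundary solutions are finitely many and simple. By Step 1, its other solutions form a compact analytic subset of $\Omega$. They are therefore finitely many, and their total multiplicity is preserved for nearby $z$. So $n$ changes nearby only as described in Step 2.

The same holds for $\nu$:

- A crossing that passes through $s=m$ has $U\to-\infty$, so its term in (7) is exchanged with the jump of $\chi(m,t)$.
- Crossings near a critical point of $T$ all lie on the same side of $w$. They are consecutive jumps of $\chi$, so their sum telescopes.
- No crossing escapes to $s=\infty$, because $|T|\to\infty$ there.

Consequently, $n-2\sum\nu$ is constant on the regular points.

*Step 4: Evaluating the invariant.* Take $z=mz^0$ with $m\to\infty$, where $z^0$ is a generic point of the open simplex. By Step 1, subsequences of solutions satisfy $x/m\to\xi$ and $-\log|x|/m\to\eta\geq0$, with

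$$\xi+B\eta=z^0,\qquad \xi_l\eta_l=0.$$

The nonempty support $S$ of $\xi$ determines $(\xi,\eta)$, and genericity gives $\eta_l>0$ off $S$. On $S$, the arguments tend to $0$ or $\pm\pi$.

Suppose two solutions share $S$ and these limiting arguments. The difference of their logarithms lies in the kernel of $\operatorname{diag}(d)-B$, where $d_l$ is a divided difference of the exponential function. We have $|d_l|\to\infty$ on $S$ and $d_l\to0$ off $S$. Hence

$$\det(\operatorname{diag}(d)-B)\sim\det(-B_{S^c})\prod_{l\in S}d_l\ne0.\tag{12}$$

So each choice of $S$ and limiting arguments has at most one solution, which is simple. If $\xi\ge0$, that solution equals its conjugate and is positive.

If $S=\{1,2,3\}$, then $\xi=z^0>0$. If $S=\{i,j\}$, then $\eta_k=z_k^0/B_{kk}>0$ forces $c_{ij}D>0$. By (12), the Jacobian at a positive solution is therefore positive for $|S|=3$, negative for $|S|=2$, and of the sign of $D$ for $|S|=1$.

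These signs sum to $\pm1$. Indeed, the real map $x\mapsto(\mathbf 1^\top x,\ \log x-Ax\bmod\mathbf 1)$ is properly homotopic to the diffeomorphism obtained for $A=0$. For $D<0$ there are thus at most three positive solutions. For $D>0$, their number is at most one plus twice the number with $|S|=2$.

A non-real solution has $S=\{i,j\}$ and $\xi_i>0>\xi_j$, for some ordering of the pair. Up to conjugation, $\arg x_j\to-\pi$. The imaginary part of (3) then gives

$$\operatorname{Im}x_i\to\pi/c_{ij},\qquad \arg x_k\to-\pi\delta_{ij}/c_{ij}.$$

Hence $c_{ij}>0$, $D>0$, and $|\delta_{ij}|\le c_{ij}$.

It follows that $n\le3$ if $D<0$. If $D>0$, each edge with $c_{ij}>0$ contributes at most two to $n-1$, and the other edges contribute nothing. A skew edge, in its standard labeling, contributes only if

$$\xi_i>0\quad\text{and}\quad(\xi_j>0\ \text{ or }\ b>2a).\tag{13}$$

By (4), $\xi_i=(h-t/m)/c$ and $\xi_j=(g+t/m)/c$. The behavior of the curve (5) at its ends shows that, for large $m$, condition (13) is equivalent to $\chi(m,t)=1$.

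It also shows that crossings with $s(y)>m$ have $s-m$ of order $m$, and $U(y)=D(s-m)+O(\log m)$. Meanwhile $w=-Dmz_k^0$. Thus none of these crossings occurs in (7) if $D>0$, and all of them occur if $D<0$. In other words, $\nu=\chi(m,t)$ if $D>0$, and $\nu=\chi^\infty$ if $D<0$.

The inequalities of the lemma hold at these points, and by Step 3 they hold at all regular points. ∎

### D. Proof of Lemma 4.1

Put

$$\alpha=ay,\qquad\omega=by,\qquad\gamma=cy=\omega-\alpha,\qquad\sigma=\alpha+\omega.$$

The angles $\theta=\pi-\alpha$ and $\varphi=\omega-\pi$ are positive, with $\theta+\varphi=\gamma<\pi$. Let $p=\cot\theta$ and $q=\cot\varphi$, so that $p+q>0$. Define

$$F=\alpha(1+p^2)+p,\qquad G=\omega(1+q^2)-q,\qquad Z=\frac{\alpha p+\omega q}\gamma,\qquad P=1+\alpha p,\qquad Q=1-\omega q.$$

Then $F,G,P>0$ and

$$P-Q=\gamma Z,\qquad\alpha F=\alpha^2+P(P-1),\qquad\omega G=\omega^2+Q(Q-1).\tag{14}$$

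Let $r=\log|x_i/x_j|=\log(\sin\varphi/\sin\theta)$. Differentiating (5) gives

$$s'=F-G,\qquad r'=cZ,\qquad T'=-g(F-Z)-h(G-Z),\qquad 2\psi'=c(F+G-2Z).\tag{15}$$

*Part 1.* We have $yL'=bP-aQ=c+abs>0$.

Next, we claim that $\gamma(1+p^2)-3p+q>0$. This is clear if $p\le0$. If $p>0$, fix $\theta$ and vary $\varphi$. The derivative is $p^2-q^2$, so the minimum is at $\varphi=\theta$, where the value is $(2\theta-\sin2\theta)/\sin^2\theta>0$.

This inequality and its counterpart with $p$ and $q$ exchanged give

$$F-Z>\frac{\sigma(p-q)}\gamma,\qquad G-Z>\frac{\sigma(q-p)}\gamma.\tag{16}$$

Adding them proves $F+G-2Z>0$, and so $\psi'>0$.

*Part 2.* Let a dot denote $y\,d/dy$. Then

$$\begin{gathered}\dot F=2\alpha+2(P-1)F=2\alpha(1+p^2)P,\qquad\dot G=2\omega+2(Q-1)G=2\omega(1+q^2)Q,\\ \dot Z=Z(P+Q-2)-\sigma=(\alpha F-\omega G)/\gamma-Z.\end{gathered}\tag{17}$$

For real $\lambda$, put

$$E=G-Z+\lambda(F-Z),\qquad\mu=1+\lambda,\qquad C=2+\mu\,\frac{3\alpha+\omega}\gamma.$$

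The number $C$ does not depend on $y$, and (17) yields

$$\dot E=(P+Q-2)E+\gamma\big[C-Z(G-\lambda F)\big].\tag{18}$$

Comparing the coefficients of $\lambda$ in (18), we find that $F-Z$ has positive derivative at each of its zeros. Thus $I_-=\{F<Z\}$ is an initial interval, and $I_+=\{F>Z\}$ is a terminal interval.

Let $R=(G-Z)/(F-Z)$. By part 1, $R<-1$ on $I_-$ and $R>-1$ on $I_+$, and $E>0$ where $F=Z$.

Appendix F shows that $E=\dot E=0$ implies $\ddot E>0$. Since $E=(F-Z)(R+\lambda)$, every critical point of $R$ is a strict maximum on $I_-$ and a strict minimum on $I_+$. Each of the two intervals therefore contains at most one critical point.

For every $\lambda$, it follows that $E$ has at most two zeros and that $\{E<0\}$ is an interval. Part 2 follows, because $T'=-hE$ for $\lambda=g/h$, and $s'=-E$ for $\lambda=-1$.

*Part 3.* Here $\lambda=g/h\in(-1,1)$. Hence $y_1,y_2\in I_+$ and $R(y_1)<-\lambda<R(y_2)$.

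Suppose $g<0$. Then $R$ is positive and increasing after $y_2$. If $b<2a$, however, $R\to0$ at the right end. So $b>2a$.

The function $\alpha^2+(1-\alpha\cot\alpha)^2$ increases on $(0,\pi)$, and $\alpha<\alpha_0:=\omega/2$. By (14) and the double angle formula,

$$\omega(G-Z)-\alpha(F-Z)=\omega^2+Q^2-\alpha^2-P^2>\alpha_0^2-1+(\alpha_0\tan\alpha_0+1)^2>0.$$

Therefore $|g|/(|g|+c)>R(y_1)>a/(a+c)$, which gives $g<-a$.

Suppose $g>0$. Then $G<Z$ at $y_1$, so $p>q$ by (16), and $\varrho=e^r>1$. Using $p\sin\gamma=\varrho+\cos\gamma$ and $q\sin\gamma=\varrho^{-1}+\cos\gamma$, we obtain

$$T=\log\varrho+\frac{\gamma}{c\sin\gamma}\Big[h(\varrho^{-1}-1)-g(\varrho-1)+(h-g)(1+\cos\gamma)\Big].$$

Since $\gamma>\sin\gamma$ and $\gamma(1+\cos\gamma)<2\sin\gamma$,

$$T<\log\varrho+\frac{h(1+\varrho^{-1})-g(1+\varrho)}c.$$

The right side has derivative $-(\varrho-1)(g\varrho-h)/(c\varrho^2)$. Its maximum over $\varrho\ge1$ is therefore attained at $\varrho=h/g$, and it equals $\log(h/g)$. ∎

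### E. Proof of Lemma 4.3

Use the labeling of the edge with $\nu=2$. As shown in Appendix A, $h>g$ and (9) holds. Let

$$\mathcal C=\{x\in\Omega:\operatorname{Im}x_i>0,\ \operatorname{Im}x_j<0,\ \operatorname{Im}x_k<0\}.$$

Fix $m$ and $t$, and increase $w$ to $+\infty$. For almost every $z$, this ray avoids $\mathcal N$. We follow the number $M$ of solutions in $\mathcal C$, counted with multiplicity.

*Step 1: Solutions in $\mathcal C$ cannot become real.* Suppose they approach a positive point $x$. Normalizing their imaginary parts gives a nonzero $v\in\mathcal V$ with $v_j,v_k\le0$ and $dT(v)=dU(v)=0$ at $x$. By (11), $v_k\ne0$. So we may take

$$(v_i,v_j,v_k)=(1+\kappa,-\kappa,-1),\qquad\kappa\ge0.$$

Put $s_*=x_i+x_j<m$, $X=gx_i$, and $Y=hx_j$.

We first show that $X<1$, which is clear if $g<0$. If $g>0$, Lemma 4.1(3) gives

$$(X-\log X)-(Y-\log Y)=\log(h/g)-t>0,\tag{19}$$

so $X\neq1$. The branch $X>1$ of (19) is parametrized by $Y\in(0,\infty)$, and $s\to\infty$ at both of its ends. If $x$ lay on this branch, the branch would contain two points with $s=s(y_1)>s_*$. For this $s$, the equation

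$$\log\frac\xi{s-\xi}-c\xi=t-hs$$

would have two roots in $(0,s)$, as well as the non-real root $\zeta=x_i(y_1)$.

The standard uniqueness argument for fixed points of Pick functions excludes this. The divided difference of $\log(\xi/(s-\xi))$ at $\xi_1,\xi_2$ is

$$\int_{\mathbb R\setminus(0,s)}\frac{d\tau}{(\tau-\xi_1)(\tau-\xi_2)}.$$

It equals $c$ for the pair $(\zeta,\bar\zeta)$ and for the pair $(\zeta,\xi)$ with $\xi$ any real root. By the Cauchy–Schwarz inequality, it exceeds $c$ for $(\xi,\xi)$. The left side of the equation thus has positive derivative at every real root, so there is only one such root. Hence $X<1$.

Put $\rho_i=(1+\kappa)/x_i$, $\rho_j=\kappa/x_j$, and $\rho=\rho_i+\rho_j$. The equation $dT(v)=0$ reads

$$(1-X)\rho_i=(Y-1)\rho_j.$$

It gives $\kappa>0$, $Y>1$, and $\rho=g+c\kappa$. Therefore $cx_i=(\rho+h)/\rho_i$ and $cx_j=(\rho-g)/\rho_j$, so

$$cs_*-4=\frac{(\rho_i-\rho_j)^2}{\rho_i\rho_j}+\frac h{\rho_i}-\frac g{\rho_j}.\tag{20}$$

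We claim that

$$(cs_*-4)\min\{\rho,2\rho_i\}\ge h-g.\tag{21}$$

If $g<0$, this follows from (20) and $h>|g|$. If $g>0$ and $\rho_i\le\rho_j$, then (20) gives $(cs_*-4)\rho_i\ge h-g$, which suffices.

It remains to treat $g>0$ and $\xi:=\rho_i/\rho_j>1$. By (19) and the trapezoid inequality,

$$Y-X<\log(Y/X)\le\tfrac12(Y-X)(1/X+1/Y).$$

Hence $1/X-1\ge1-1/Y$, and $dT(v)=0$ gives $g(1+\kappa)\le h\kappa$. It follows that $\rho\ge cg/(h-g)$, and so $1/\rho+1/h\le1/g$. The Cauchy–Schwarz inequality then gives $g\xi^2\le\rho(\xi-1)^2+h$. Thus

$$\rho(cs_*-4)-(h-g)=\frac{\rho(\xi-1)^2+h-g\xi^2}{\xi}\ge0,$$

and (21) is proved.

Put $\Theta=(h-g)/(cs_*-4)>0$. From $dU(v)=0$ and (21),

$$D=c/x_k+c\rho_i+a\rho>(a+c/2)\,\Theta.\tag{22}$$

We now compare this with the boundary curve. Let $\Delta$ denote the increment from $y_1$ to $y_2$, and let $K=\gamma/\sin\gamma$, which increases with $y$. Using $1-pq=-(p+q)\cot\gamma$, one checks the identity

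$$F+G-2Z=Z(cs-4)+\sigma(p+q)\Big(\frac1\gamma-\cot\gamma\Big).$$

Since $\sigma>\gamma$ and $\gamma(p+q)=cs$, this identity and (15) imply

$$2\psi'\ge(cs-4)(r+\log K)'\qquad\text{whenever }cs\geq4.$$

We have $s'(y_1)>0$, because $\frac12(h-g)s'=\psi'+T'$. By Lemma 4.1(2), $s$ has no interior minimum on $[y_1,y_2]$, so $s>s_*$ there. As $\psi'>0$, it follows that $2\psi'\ge(cs_*-4)(r+\log K)'$ on this interval. Integrating and using (8), we obtain

$$\Delta r\le\Delta(r+\log K)\le\Theta\,\Delta s.$$

Moreover, $|x_i|^2/s^2=e^rK/(cs)$, so $\Delta\log(|x_i|/s)\le\frac12\Theta\,\Delta s$. Also $\Delta\log(s-m)>\Delta\log s$, and $L=c\log|x_i|+ar$. Hence (6) and (22) give

$$\Delta U>\big(D-(a+c/2)\Theta\big)\Delta s>0.$$

This contradicts (9).

*Step 2: The rest of the boundary of $\mathcal C$.* At any other limiting solution, $\operatorname{Im}x_i=y>0$, and one of $x_j,x_k$ is real.

If $x_k$ is real, then $\arg x_k=\arg x_i+ay>0$, which is impossible in the closure of $\mathcal C$.

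If $x_j$ is real, then $\arg x_i-\arg x_j=gy$, so $g>0$. Suppose $x_j>0$. By (19), $X-\log X$ is then real and greater than $1$. But a non-real $X$ with $X-\log X$ real has argument $\vartheta$ and modulus $\vartheta/\sin\vartheta$, so

$$X-\log X=\vartheta\cot\vartheta-\log(\vartheta/\sin\vartheta)<1.$$

The only remaining possibility is $\arg x_j=-\pi$. These are the boundary solutions of the edge $\{k,i\}$ when $\delta_{ki}<0$.

Consequently, $M$ is constant along the ray unless $g>0>\delta_{ki}$. In that case the edge $\{k,i\}$ is skew, since its value $\nu_{ki}$ at $z$ is $1$. Steps 2 and 3 of Appendix C then show that $M-\nu_{ki}$ is constant.

*Step 3: Large $w$.* With $u=\log x_i-\log x_j$, the curve $T=t$ is given by

$$x_i=\frac{(u-t)e^u}{ge^u-h}=\frac{hs+u-t}c,\qquad x_j=\frac{u-t}{ge^u-h}=\frac{gs-u+t}c.$$

On this curve, $U=c(\log x_k-\log x_i)-au+D(s-m)$. There are three cases.

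- *Case $g<0$.* The function $s(u)$ has a simple pole at $\log(h/|g|)+\mathrm i\pi$, so $u$ is holomorphic in $s$ near infinity. Let $\operatorname{Re}s\to+\infty$ with $\operatorname{Im}s$ near $\pi b/D$. Then $x\in\mathcal C$, its arguments tend to $(0,-\pi,-\pi)$, and $U=Ds-\mathrm i\pi b+\text{const}+o(1)$ with a real constant. Rouché's theorem gives $M\ge1$ for large $w$.

- *Case $g>0$ and $\delta_{ki}>0$.* Here $c_{ik}>g$. Let $\operatorname{Re}u\to+\infty$ with $\operatorname{Im}u$ near $\pi g/c_{ik}\in(0,\pi)$. Then $x\in\mathcal C$, and (1) gives $U=(c\,c_{ik}/g)u-\mathrm i\pi c+\text{const}+o(1)$ with a real constant. Again $M\ge1$ for large $w$.

- *Case $g>0>\delta_{ki}$.* The edge $\{k,i\}$ has parameters $\tilde h=-a<0$ and $\tilde g=\delta_{kj}>0$. Its function $T(y)$ is therefore bounded above, and its $\chi^\infty$ is $0$. By (1), its coordinate $\tilde t=-az_i-\delta_{kj}z_k$ equals $w/c+\text{const}$ along the ray. For large $w$ it has no crossings, so $\nu_{ki}=0$. Hence $M\ge\nu_{ki}=1$ at the original $z$.

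In every case, $M\ge1$ at $z$. ∎

### F. The Double Zeros of $E$

We keep the notation of Appendix D.

**Lemma F.1.** *For every real $\lambda$, if $E=\dot E=0$, then $\ddot E>0$.*

*Proof.* At such a point, (18) gives

$$\lambda F+G=\mu Z,\qquad Z(G-\lambda F)=C.\tag{23}$$

Differentiating (18) and using $\lambda\dot F+\dot G=\mu\dot Z$, we obtain

$$\ddot E=2\gamma(\lambda F\dot Z-Z\dot G),\qquad\mu\ddot E=2\gamma(\lambda^2F\dot F-G\dot G).\tag{24}$$

If $\lambda<0$, then $G-Z=|\lambda|(F-Z)$. Both $G-Z$ and $F-Z$ are then positive, because their sum is.

*The case $Q<0$.* Here $\dot F>0>\dot G$ and $Z>0$. If $\mu>0$, the second formula in (24) gives the result. If $\mu\le0$, then $G\ge F$, so $\dot Z<0$ by (17), and the first formula gives the result.

*Estimates for $Q\ge0$.* As a function of $\omega$, $Q$ has derivative $G>0$, and it vanishes where $\tan\omega=\omega$, at $\omega=4.4934\ldots$. Moreover, $G$ increases from that point, where it equals $\omega$. Put $\Gamma=\gamma G$ and $d=\gamma Z=P-Q$. We have

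$$\omega,\,G>4.493,\qquad\alpha,\,\gamma>1.35,\qquad\sigma>5.84,\qquad\Gamma>6.06.$$

By (14), $\omega G$ is at least each of $\omega^2-\frac14$, $(2\omega-1)Q$, and $(2\omega-3)Q+2\omega-1$. Hence

$$\frac\omega G\le1.013,\qquad\alpha+3\omega\le3.75\,G,\qquad0\le\frac{\dot G}G\le2Q+0.03,\qquad G\ge1.33Q+1.77.\tag{25}$$

We also need

$$\Gamma\ge\varphi G\ge2.35Q+4.6.\tag{26}$$

To prove it, regard $\varphi G$ as a function of $Q$. It equals $3\pi^2/4>7.4$ at $Q=1$, where $\varphi/\omega=1/3$. Its derivative is

$$1+\frac\varphi\omega\cdot\frac{\dot G}G,\qquad\text{where}\quad\frac{\dot G}G=2Q-\frac{2Q(Q-1)}{\omega G}.$$

For $Q\le1$, this derivative is at most $5/3$, which gives (26). For $Q\ge1$, we have $\omega G\ge8Q$, so the derivative is at least $\frac53+\frac7{12}(Q-1)$. Therefore

$$\varphi G-2.35Q-4.6\ge0.45-0.684(Q-1)+0.29(Q-1)^2>0.$$

*The case $Q\ge0$, $\lambda\ge0$.* Put $u=\lambda\gamma F/\mu$ and $v=\gamma G/\mu$. By (23) and (25),

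$$u+v=d,\qquad v+uG/F=\Gamma,\qquad v^2-u^2=\gamma^2C/\mu\le\gamma(\alpha+3\omega)\le3.75\,\Gamma.$$

By (14), $F\ge(2-1/\alpha)P\ge1.25\,d>Z$. Since $Z$ is a convex combination of $F$ and $G$, we get $G\le Z$, and so $P\ge d\ge\Gamma$. Then (14) gives $F\ge2(P-1)\ge2(\Gamma-1)$. Hence $G/F<0.45$ and $v\ge\Gamma-0.45u$.

If $u\le0.32\,\Gamma$, we would have $v^2-u^2\ge0.63\,\Gamma^2>3.75\,\Gamma$. So $u>0.32\,\Gamma$ and $d>1.17\,\Gamma$. By (17),

$$\frac{\dot F}F-\frac{\dot G}G\ge2d-\frac{2\omega}G\ge2\Gamma.$$

By (25) and (26), $\dot G/G\le0.852\,\Gamma-3.88$. Therefore

$$u^2\frac{\dot F}F-v^2\frac{\dot G}G\ge\Gamma\big(0.2\,\Gamma^2-3.195\,\Gamma+14.55\big)>0,$$

since the quadratic has negative discriminant. The second formula in (24) gives $\ddot E>0$.

*The case $Q\ge0$, $\lambda<0$.* Put $\kappa=|\lambda|F/G$. By (23),

$$(1+\kappa)GZ=C,\qquad(1-\kappa^2)G^2=\mu C.\tag{27}$$

We first show that $|\lambda|\ge\alpha/\omega$. Suppose not. Then $\omega(G-Z)<\alpha(F-Z)$, which by (14) reads

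$$\gamma\sigma<d(2Q+d).$$

Also $0<\mu<1$, so $0<\gamma C\le\alpha+3\omega=2\sigma+\gamma$. By (25) and (27), $1-\kappa^2\le3.75/\Gamma$. Hence $\kappa>0.61$ and $0<d<2.33$.

Since $d(2G-Z)\le d(2G-\mu Z)=\gamma C$, we obtain

$$\gamma\sigma(2G-Z)<(2\sigma+\gamma)(2Q+d).$$

Divide by $\sigma$, and use $2Q+d\le1.51\,G$ and $\sigma>5.84$. The result is $1.74\,\Gamma<4Q+7$, which contradicts (26).

Thus $\mu\le\gamma/\omega$ and $C\le3\sigma/\omega$.

If $Z\le0$, then $0<P\le Q$, and

$$-\gamma\dot Z=\gamma\sigma+(Q-1)^2-(P-1)^2\ge\gamma\sigma-1>0.$$

The first formula in (24) gives $\ddot E>0$.

If $Z>0$, then $\mu C\le3\gamma\sigma/\omega^2<3$. By (27),

$$\kappa>0.92,\qquad Z\le\frac{3\sigma}{1.92\,\omega G},\qquad d<1.6.$$

Finally, (17), (24), and (25) give

$$\frac{\ddot E}{2\gamma\kappa G}=\sigma-Z\Big(2Q-2+d+\frac{\dot G}{\kappa G}\Big)\ge\sigma-4.2\,QZ\ge\sigma\Big(1-\frac{6.6\,Q}{\omega G}\Big)>0,$$

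because $\omega G\ge7.9\,Q$. ∎
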